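# The Price of Slimmability in Quantum Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—A slimmable quantum neural network (QNN) is a single circuit that can be cut at any depth and still be used as a model. Such networks were proposed for quantum federated learning over fading channels, with a regularizer to ease the conflict between depths. This article determines how much of that conflict can be removed by any architecture and any training method. Suppose that, for every $d$, the prefix of depth about $kd$ must compete with the best circuit of depth $d$. On classical data, $k=2$ removes all loss. On quantum data, we prove that the worst-case excess risk is $\Theta(\min\{1/k,\,J/k^2\})$. Here $J\ge 8$ is the number of classes, or $4^m$ if the output is an $m$-qubit state. The upper bound is a compiler that implements any circuit exactly while the output remains usable after every gate. The lower bound is unconditional and allows arbitrary two-qubit gates and unlimited ancillas. It also yields $n$-qubit tasks that are solved optimally in depth $O(\log n)$, but on which greedy layerwise training needs depth $\Omega(n^{1/4})$.

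**Index Terms**—Quantum Machine Learning, Slimmable Networks, Anytime Algorithms, Circuit Lower Bounds

## I. Introduction

### A. Background and Motivation

Yun *et al.* [1] proposed entangled slimmable quantum federated learning (eSQFL). Each device holds a QNN that can be read out after any of its blocks. The block updates are superposition-coded, so a weak channel delivers the first few and a strong channel delivers all of them. The scheme is useful only if every prefix of one circuit is a good model.

The authors of [1] identify *inter-depth interference* as an obstacle and counter it with a fidelity regularizer. In their four-class experiment, the three exits reach accuracies of 29.6%, 40.1% and 55.8%. Their convergence theorem concerns optimization under strong convexity. It does not compare the exits with circuits designed separately for each depth. This leaves a basic question: *can one circuit be nearly optimal at all depths at once?*

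For classical data the answer is yes. One keeps the old prediction on display while a better model runs on a copy of the input. A quantum input cannot be copied, and displaying the old prediction may destroy the coherence that the better model needs. Uncomputing the old model restores that coherence, but leaves the network with no prediction for many layers. We determine the cost of this conflict up to absolute constants.

### B. Algorithm Design Concept

Our network moves from a shallow model to a deeper one through a superposition of the two. All disruptive work takes place in a branch of probability at most $\epsilon$. Each pass through that branch transfers probability of order $\epsilon$, so $O(1/\epsilon)$ passes suffice.

A small output register allows a faster method. We run the new model on a proxy register, which does not affect the output. Swapping the proxy with the output then completes the transition with amplitude $J^{-1/2}$. Amplifying this amplitude by partial swaps of angle about $\sqrt\epsilon$ takes $O(\sqrt{J/\epsilon})$ passes.

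The better of these two methods is optimal. Two nearby exits read the same small set of qubits, however complicated the earlier circuit is. We construct tasks on which two accurate predictors that share a small set of qubits must have made almost the same progress towards the deep model.

### C. Contributions

- A black-box compiler implements any circuit exactly. After each gate, its output is a mixture of the old output, the new output, and an error of weight at most $\epsilon$ (Lemma 2).
- The sum of the risks over all exits obeys an unconditional lower bound on explicit tasks (Theorem 1).
- The price of slimmability is determined jointly in the slowdown and the output size (Theorem 2).
- The obstruction persists on nearest-neighbour chains and at a fixed input size (Proposition 1). It also separates layerwise from end-to-end design exponentially (Corollary 1).

### D. Organization

Sec. II reviews earlier work. Sec. III gives the model and the construction, and Sec. IV defines the hard tasks. Sec. V states the main results, and Sec. VI concludes. The longer proofs are in the Appendix.

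## II. Related Work

### A. Classical Slimmable and Anytime Computation

Slimmable networks share one set of weights among many model sizes [2], and were combined with superposition coding in [3]. Russell and Zilberstein [4] showed that an algorithm that knows its deadline can be made interruptible at a slowdown of four, by restarting it with doubling budgets. We use their doubling schedule. Their argument reuses the input, and Theorem 2 shows that on quantum data no constant slowdown gives their conclusion.

### B. Layerwise Quantum Neural Networks

Layerwise training of QNNs was studied in [5]. Campos *et al.* showed that it can stall for particular ansätze, in the compilation of multiply controlled gates [6] and in approximate optimization [7]. The recent method of [8] grows a circuit with a monotone training curve, but retrains the earlier layers, so it does not control the prefixes of the final circuit. We know of no earlier bound on the simultaneous accuracy of all prefixes that holds for every ansatz.

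### C. Quantum Information Tools

**Constructions.** Computing in a branch of small amplitude appears in [9] and in fractional-query simulation [10]. Lemma 1 is a discrete form of a geometric-phase gate [11]. Running a unitary on half of an entangled pair and amplifying the teleportation amplitude is the idea of the Yoshida–Kitaev decoder [12]. Our analysis uses the invariant planes of qubitization [13]. The new requirement is that the output stay valid throughout.

**Lower bounds.** The closest problem is compression relative to a set of measurements [14], which is related to high-dimensional steering [15]. Bluhm *et al.* [14] show that incompressibility survives some positive error, which depends on the measurements. We need a dimension-free inequality with the sharp dependence on the error and on $J$. Free groups obstruct low-dimensional approximation in a similar way in operator space theory [16]. We also use a flow on a tree as in [17], the free-product structure of matrix groups over polynomial rings [18], and the quantization of Margulis expanders [19], [20].

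## III. Architecture of Slimmable QNNs

**Circuits and read-outs.** A circuit consists of layers of arbitrary gates on at most two qubits, with disjoint supports in each layer. Any pair of qubits may interact. The circuit receives one copy of the input and any number of ancillas in $|0\rangle$. A fixed set $O$ of $m$ ancillas is the output register. We treat two read-outs.

- A *label read-out* measures $O$ in the computational basis. Its observables are the diagonal matrices on $O$, and $J=2^m$.
- A *state read-out* returns $O$ itself. Its observables are all matrices on $O$, and $J=4^m$.

A circuit thus defines a channel from the input to the read-out. A *task* is an input size together with a continuous convex risk $R\in[0,1]$ on such channels. Examples are the misclassification probability and the infidelity with pure targets. After rescaling, so is the softmax cross-entropy of expectation values used in [1].

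Let $R^*(d)$ be the least risk at depth at most $d$. It is attained, since the backward light cone of $O$ has at most $m2^d$ qubits. Let $R^*(\infty)$ be the least risk of any channel. For a given circuit, $R(t)$ is the risk of its first $t$ layers.

**Definition 1 (Price of Slimmability).** Fix the read-out and an integer $k\ge1$. The price $\Pi(k)$ is the infimum of all $\epsilon\ge 0$ for which there is a $t_0$ such that every task has one infinite circuit with
$$R(t)\le R^*(d)+\epsilon\qquad\text{for all } d \text{ and all } t\ge kd+t_0. \tag{1}$$

If the inputs are computational basis states, (1) holds with $\epsilon=0$, $k=2$ and $t_0=1$. For each $d$, copy the input in layer $d$, run an optimal depth-$d$ circuit on the copy, and swap its answer into $O$ in layer $2d+1$.

**Safe states.** A unitary is *silent* if it commutes with all read-out observables. Silent unitaries do not change the read-out channel.

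Let $W$ be a circuit that we wish to apply to a state $\psi$ of its wires, which include $O$. Add a flag qubit $b$ and further helper qubits. A state depending linearly and isometrically on $\psi$ is *$\epsilon$-safe* if, up to a fixed silent unitary, it equals
$$\big(\alpha|0\rangle_b\,\psi+\beta|1\rangle_b\,W\psi\big)|\mathbf 0\rangle+\Xi\psi,\qquad |\alpha|^2+|\beta|^2\ge1-\epsilon. \tag{2}$$
Here $\alpha,\beta$ are constants, $|\mathbf 0\rangle$ is the zero state of the other helpers, and $\langle\mathbf 0|\Xi=0$.

The three terms have no cross terms for any observable on $O$, and $\Xi^\dagger\Xi=(1-|\alpha|^2-|\beta|^2)I$. The read-out channel is therefore a convex combination of the channel before $W$, the channel after $W$, and a third channel of weight at most $\epsilon$. Hence
$$R\le\max\{R_{\rm before},R_{\rm after}\}+\epsilon. \tag{3}$$

**Small rotations.** Write $\mathsf X,\mathsf Y,\mathsf Z$ for the Pauli matrices and $\Lambda_b(V)$ for a unitary $V$ controlled by $b$. Define the Hermitian involution
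$$A_V=\Lambda_b(V)\,\mathsf Y_b\,\Lambda_b(V)^\dagger=i|1\rangle\langle0|\otimes V-i|0\rangle\langle1|\otimes V^\dagger .$$
Then $-iA_V$ maps $|0\rangle\psi$ to $|1\rangle V\psi$. More generally, for any function $z:\{\pm1\}\to\mathbb C$,
$$z(A_V)|0\rangle\psi=\alpha|0\rangle\psi+\beta|1\rangle V\psi,\qquad |\alpha|^2+|\beta|^2=\tfrac12\big(|z(1)|^2+|z(-1)|^2\big). \tag{4}$$

**Lemma 1 (Small Rotation).** *Given a circuit for $\Lambda_b(V)$ and $0<\eta\le1$, one can implement $e^{-i\eta A_V}$ exactly, returning all new helpers to zero. The implementation has $O(m)$ gates and six copies of the given circuit or its inverse, in which $O$ is replaced by a fresh register $O'$. After each gate, the state obtained from $\xi$ is, up to a fixed silent unitary,*
$$|0\rangle_c\,z(A_V)\xi+|1\rangle_c\,\xi',\qquad |z(\pm1)-1|\le4\eta.$$
*Here $c$ is a new helper, and the other new helpers are zero in the first term.*

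Let $P$ be an $m$-qubit proxy register and $S$ the swap of $O$ and $P$. Let $W_P=SWS$ be the circuit $W$ with its output wires moved to $P$. Every gate of $W_P$ is silent. A *call* is one use of $W_P$ or its inverse.

**Direct handover.** Take $V=W_P^\dagger W$. Its controlled version needs two calls, because
$$\Lambda_b(V)=W_P^\dagger\,\Lambda_b(S)\,W_P\,\Lambda_b(S).$$
Apply $e^{-i\pi A_V/2}=-iA_V$ in $\lceil4\pi/\epsilon\rceil$ equal steps using Lemma 1. Then apply $W_P$ and flip $b$.

**Amplified handover.** Add a second $m$-qubit register $P'$, and define circuits $C_0,C_1$ of silent gates as follows.

- For a label read-out, $C_0$ copies $O$ into $P$ with CNOT gates, and $C_1$ applies Hadamard gates to $P$.
- For a state read-out, $C_0=C_1$ prepares $m$ EPR pairs on $PP'$.

Put
$$B_0=W_PC_0,\qquad B_1=C_1,\qquad B=\sum_{i=0}^1|i\rangle\langle i|_b\otimes B_i,\qquad \mathsf R=2|\mathbf 0\rangle\langle\mathbf 0|_{PP'}-I.$$
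Let $j$ be the least odd integer with $j\ge10\sqrt{J/\epsilon}$. Define $\phi\in(0,\pi/2)$ by $\sin\phi=\sqrt J\sin(\pi/2j)$.

The handover applies $B_0$, then $j$ rounds of $B\mathsf RB^\dagger e^{-i\phi A_S}$, then $B_1^\dagger$, and finally flips $b$. Each partial swap $e^{-i\phi A_S}$ is made in $\lceil1/\phi\rceil$ equal steps using Lemma 1. These steps use no calls.

**Lemma 2 (Safe Handover).** *For $0<\epsilon<1$, both handovers implement $W$ exactly, return their $O(m)$ helpers to zero, and are $\epsilon$-safe after every gate. One of them uses*
$$N_\epsilon=O\big(\min\{1/\epsilon,\sqrt{J/\epsilon}\}\big)$$
*calls and at most $d_0=O(m\epsilon^{-3/2})$ other gates.*

**Algorithm 1 (Slimmable QNN).**

1. For $i\ge0$, take a model $U_i$ of depth at most $d_i=2^id_0$, with risks nonincreasing in $i$. Put $U_{-1}=I$.
2. For $i=0,1,2,\dots$, append the handover of Lemma 2 for $W=U_iU_{i-1}^\dagger$, using helpers that no model touches.

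The models may be trained separately by any method. The handovers need no knowledge of the data or the risk.

## IV. Two-Basis Tasks

### A. Data Distribution and Risk

In these tasks a message is encoded in one of two bases, and the network must output both the basis and the message. One basis is cheap to decode. The other is expensive and slightly more likely.

Assume $J\ge8$. Split $O$ into one *basis qubit*, with projectors $F_0,F_1$, and $r=m-1$ *message qubits*. Let $\sigma_g$, $g\in G$, be the Hermitian Pauli strings on $r$ qubits, keeping only the $\mathsf Z$-strings for a label read-out. The index group $G$ has order $q=2^r$ or $q=4^r$, so $q\ge4$ and $q\ge J/4$. We identify $G$ with the additive group of $\mathbb F_q$.

Given unitaries $w_x$, $x\in G$, on a space $\mathcal K$, define two representations of $G$ on $\mathbb C^G\otimes\mathcal K$:
$$u^0_g=\sum_x|x+g\rangle\langle x|\otimes I,\qquad u^1_g=U_w^\dagger u_g^0U_w,\qquad U_w=\sum_x|x\rangle\langle x|\otimes w_x .$$
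The input space is $\mathcal H=\mathbb C^{2^r}\otimes\mathbb C^G\otimes\mathcal K$. Put $a^f_g=\sigma_g\otimes u^f_g$.

The maps $\sigma_g\mapsto a_g^0$ and $\sigma_g\mapsto\sigma_g\otimes I$ are $*$-representations of the span of the $\sigma_g$, and they have equal traces. So there is a unitary $D_0$ on the first two factors with $D_0^\dagger(\sigma_g\otimes I)D_0=a_g^0$. Then $D_1=D_0U_w$ satisfies the same identity with $a_g^1$.

Fix $0<\Delta\le1/2$. A sample is drawn as follows.

1. Choose $f\in\{0,1\}$ with probabilities $\pi_0=(1-\Delta)/2$ and $\pi_1=(1+\Delta)/2$.
2. Choose an $r$-qubit message $\chi$. It is a uniform basis state for a label read-out and Haar-random for a state read-out.
3. The input is the normalization of $D_f^\dagger(|\chi\rangle\langle\chi|\otimes I)D_f$, and the target is $|f\rangle|\chi\rangle$.

The risk is the mean infidelity with the target. For labels this is the misclassification probability.

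Feed half of a maximally entangled state on $\mathcal H\otimes\mathcal H$ to a model. Let $\omega(\cdot)$ denote expectation in the resulting state of the reference and $O$. Define
$$p_f=\frac1q\sum_{g}\overline{a^f_g}\otimes F_f\otimes\sigma_g,\qquad \hat v=I-p_0-p_1,\qquad s=\omega(F_1),\qquad v=\omega(\hat v).$$
Since $g\mapsto\overline{a_g^f}\otimes\sigma_g$ is a representation, $p_f$ is a projector below $F_f$. We call $s$ the *progress* and $v$ the *violation* of the model.

The second moment of $\chi$ is given by
$$2^r\,\mathbb E\,|\chi\rangle\langle\chi|^{\otimes2}=(1-\gamma)I+\frac\gamma q\sum_g\sigma_g\otimes\sigma_g,$$
with $\gamma=1$ for labels and $\gamma=2^r/(2^r+1)\ge2/3$ for states. The mean fidelity given $f$ is therefore $\omega((1-\gamma)F_f+\gamma p_f)$, and
$$R=\pi_0+\Delta(1-s)+\gamma\sum_f\pi_f\,\omega(F_f-p_f).$$

*Model $f$* applies $D_f$, swaps the message into $O$ and sets the basis qubit to $f$. It has $s=f$ and $v=0$. Thus model 1 attains $R^*(\infty)=\pi_0$. Model 0 has excess risk $\Delta$, and its depth $d_{\rm c}$ depends only on the read-out. Every model has excess risk
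$$e:=R-R^*(\infty)\ \ge\ \Delta(1-s)+v/6. \tag{5}$$

### B. Choice of the Second Basis

The representations $u^0$ and $u^1$ define a representation $u$ of the free product $\Gamma=G_0*G_1$ of two copies of $G$. The length of an element of $\Gamma$ is the number of letters in its reduced alternating form.

**Lemma 3 (Large Girth at Small Depth).** *For every $h\ge1$ there are permutation matrices $w_x$ on $8h\log_2q$ qubits such that $\operatorname{Tr}u(y)=0$ for all $y\in\Gamma$ of length between $1$ and $h$. Model 1 then has depth at most $2\log_2h+O_m(1)$.*

## V. Optimality Analysis

### A. Setup

As in [1], consider a circuit of $L$ blocks with an exit after each block. Let $e_l,s_l,v_l$ be the excess risk, progress and violation at exit $l$.

Two models are *adjacent through $\nu$ qubits* if they consist of a common circuit followed by two possibly different circuits, whose backward light cones of $O$ together contain at most $\nu$ qubits. The common circuit is unrestricted. Consecutive exits are adjacent through the light cone of one block.

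### B. Bounds on the Excess Risk

**Lemma 4 (Bounded Progress).** *Consider the task of Lemma 3 and two models adjacent through $\nu$ qubits, with values $(s,v)$ and $(s',v')$. If $\kappa\ge3$ and $h\ge6\kappa^2q\nu$, then*
$$s'-s\le\kappa(v+v')+\frac{13}{\kappa q}.$$

**Theorem 1 (Inter-Depth Interference).** *Fix a read-out with $J\ge8$. There is a constant $K_m$ with the following property. For all $L\ge1$, $0<\Delta\le1/2$ and integers $\tau$ with $2^\tau\ge K_mL^2$, some two-basis task on $\Theta(m4^\tau)$ qubits has*
$$R^*(d_{\rm c})\le R^*(\infty)+\Delta,\qquad R^*(5\tau)=R^*(\infty),$$
*while every circuit of $L$ blocks of depth at most $\tau$ satisfies*
$$\sum_{l=1}^Le_l\ \ge\ \min\Big\{\frac{L\Delta}2,\ 10^{-4}\min\Big\{1,\frac JL\Big\}\Big\}. \tag{6}$$

Separately designed circuits of depths $\tau,2\tau,\dots,L\tau$ have total excess risk at most $4\Delta$ on the same task.

**Theorem 2 (Price of Slimmability).** *There are absolute constants $c_1,c_2>0$ such that, for both read-outs, all $J\ge8$ and all $k\ge1$,*
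$$c_1\min\Big\{\frac1k,\frac J{k^2}\Big\}\ \le\ \Pi(k)\ \le\ c_2\min\Big\{\frac1k,\frac J{k^2}\Big\}.$$
*The upper bound is attained by Algorithm 1 and also holds for $J<8$.*

These theorems have three consequences for design.

1. *One circuit serves all channel conditions.* Guarantee (1) holds at all depths at once. It therefore holds in expectation for any distribution of the usable depth, such as one induced by fading.
2. *The output size sets the rate.* Reaching excess risk $\epsilon$ takes slowdown of order $\sqrt{J/\epsilon}$ when $J\le1/\epsilon$, and of order $1/\epsilon$ otherwise.
3. *Regularizers and shallow exit heads cannot remove the interference.* Bound (6) holds for every choice of gates. It also holds if each exit has its own decoder, provided blocks and decoders each have depth at most $\tau/2$, because its proof uses only adjacency.

The input in Theorem 1 grows with $L$. For a fixed number of classes this is unnecessary.

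**Proposition 1 (Fixed Input Size and Chains).** *There is an absolute $c_3>0$ with the following property. For every $n\ge13$ and $0<\Delta\le1/2$ there is an eight-class two-basis task on $n+4$ qubits whose models 0 and 1 have depths $O(1)$ and $O(n)$ on a nearest-neighbour chain. If the backward light cone of $O$ within each block has at most $n-7$ qubits, then for every $L$,*
$$\sum_{l=1}^Le_l\ge\min\{L\Delta/2,\ c_3/L\}.$$

The hypothesis covers all chain blocks of depth at most $(n-10)/2$, when the three output qubits are consecutive.

**Corollary 1 (Layerwise Training).** *Fix a read-out with $J\ge8$. There are tasks on $n\to\infty$ qubits, with $\Delta=\Theta(n^{-1/2})$ and $\tau=\frac12\log_2n-O(1)$, on which constant depth gives excess risk $\Delta$ and depth $O(\log n)$ gives excess risk zero. A circuit with blocks of depth at most $\tau$ and $e_l\le\Delta$ at every exit needs $\Omega(n^{1/4})$ blocks to reach $e_l<\Delta/2$.*

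*Proof.* In Theorem 1 take $L=\lfloor(2^\tau/K_m)^{1/2}\rfloor$ and $\Delta=1/(48\kappa L)$, with $\kappa$ as in Appendix E. If all $e_l\le\Delta$, then (5) gives $\sum_{l\le L} v_l\le1/(8\kappa)$. By (9), every $l\le L$ has $s_l\le1/2$, and so $e_l\ge\Delta/2$. ∎

The corollary applies to greedy training with blocks of any depth between $d_{\rm c}$ and $\tau$, in which each block is optimized globally and then frozen. The first block does at least as well as model 0, and later blocks do at least as well as the identity.

## VI. Conclusions

A slimmable QNN can track the best circuit of every depth, with slowdown $k$ and excess risk $O(\min\{1/k,J/k^2\})$. On quantum data, no architecture improves this order in the worst case when $J\ge8$. The results concern noiseless circuits, and the construction takes the fixed-depth models as given.

We have not proved a lower bound for $J\in\{2,4\}$. The binary case appears to need a different method, since two binary projective measurements can always be compressed to one qubit and classical side information [14].

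## Appendix

### A. Proof of Lemma 1

Put $\vartheta=(\pi-\eta)/3$, so that $1\le2\cos\vartheta\le1+\eta$. Define $\delta\in[0,\pi/2)$ by $\cos\delta=1/(2\cos\vartheta)$. Then $\sin^2\delta\le2\eta$. Repeat the following step three times: apply $e^{-i\delta\mathsf Y}$ to $c$, then apply $\Lambda_c(e^{2i\vartheta A_V})$.

On the eigenspace $A_V=\pm1$, one step acts on $c$ as $e^{\pm i\vartheta}$ times a matrix in $SU(2)$ of trace $2\cos\vartheta\cos\delta=1$. That matrix has eigenvalues $e^{i\pi/3}$ and $e^{-i\pi/3}$, so its cube is $-I$. The three steps therefore give $-e^{\pm3i\vartheta}=e^{\mp i\eta}$, as required.

Between these operations, the amplitude of $|0\rangle_c$ takes the values
$$1,\qquad\cos\delta,\qquad\cos^2\delta-e^{\pm2i\vartheta}\sin^2\delta,\qquad e^{\mp i\eta}.$$
Each is within $4\eta$ of $1$.

It remains to implement $\Lambda_c(e^{2i\vartheta A_V})$ gate by gate. Swap $O$ and $O'$ conditioned on $c$. Apply $\Lambda_b(V)\Lambda_c(e^{2i\vartheta\mathsf Y_b})\Lambda_b(V)^\dagger$ with $O'$ in place of $O$. Then repeat the conditional swap. The middle part does not touch $O$, so all its gates are silent.

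A swap of qubits $o\in O$ and $o'\in O'$ is the sequence
$$\Lambda_{o'}(\mathsf X_o),\quad \mathrm{Had}_{o'},\quad\Lambda_{o'}(\mathsf Z_o),\quad \mathrm{Had}_{o'},\quad\Lambda_{o'}(\mathsf X_o),$$
where $\mathrm{Had}$ is the Hadamard gate. To condition it on $c$, condition only the three controlled Paulis. For each one, compute the AND of $c$ and $o'$ into a clean helper, apply the Pauli to $o$ controlled by that helper, and uncompute the AND.

The AND computations consist of silent gates. Outside them, the branch $c=0$ undergoes only Hadamard gates on $O'$. Undoing those gates on both branches is silent and gives the stated form. ∎

### B. Proof of Lemma 2

**Direct handover.** The rotation maps $|0\rangle_b\psi$ to $|1\rangle_bW_P^\dagger W\psi$, so the final steps leave $W\psi$ with clean helpers. Each small rotation has $\eta\le\epsilon/8$.

By Lemma 1, up to a silent unitary, the branch $c=0$ during the rotation is $z(A_V)|0\rangle_b\psi$ with $|z(\pm1)|^2\ge(1-4\eta)^2\ge1-\epsilon$. Apply (4) and the silent unitary $\Lambda_b(W_P)$ to obtain (2). The cost is $O(1/\epsilon)$ calls and $O(m/\epsilon)$ other gates.

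**Amplified handover.** Put $\lambda=J^{-1/2}$, $\mu=\sqrt{1-\lambda^2}$ and $\theta=\pi/2j$. Then $\sin\theta=\lambda\sin\phi$. The inequalities $2x/\pi\le\sin x\le x$ give
$$\sqrt J/j\le\phi\le\sqrt\epsilon/4 .$$

For both read-outs, $\langle\mathbf 0|C_1^\dagger SC_0|\mathbf 0\rangle=\lambda I$, where $|\mathbf 0\rangle$ refers to $PP'$. For labels, $SC_0$ maps $|a\rangle_O|0\rangle_P$ to $|a\rangle|a\rangle$, and $|a\rangle$ has overlap $2^{-m/2}$ with the uniform superposition. For states, the left side is $2^{-m}\operatorname{Tr}_PS=2^{-m}I$.

Since $SW_P=WS$ and $W$ commutes with $C_1$, it follows that $\langle\mathbf 0|B_1^\dagger SB_0|\mathbf 0\rangle=\lambda W$. The Hermitian involution $\tilde A=B^\dagger A_SB$ therefore satisfies
$$\langle\mathbf 0|\tilde A|\mathbf 0\rangle=\lambda A_W .$$

The unitary $B$ is silent, so we may follow the state multiplied by $B^\dagger$. In this frame the rounds start from $|0\rangle_b\psi|\mathbf 0\rangle$, and one round is $T=\mathsf Re^{-i\phi\tilde A}$.

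Let $\xi$ be a unit vector with $A_W\xi=\pm\xi$. Write $\tilde A\,\xi|\mathbf 0\rangle=\pm(\lambda\,\xi|\mathbf 0\rangle+\mu\,\xi^\perp)$, where $\xi^\perp$ is a unit vector with $\langle\mathbf 0|\xi^\perp=0$. Because $\tilde A^2=I$, the plane with basis $\xi|\mathbf 0\rangle,\xi^\perp$ is invariant. On it, $\tilde A=\pm(\lambda\mathsf Z+\mu\mathsf X)$ and $\mathsf R=\mathsf Z$. Multiplying out gives
$$T=\mathsf N e^{\mp i\theta\mathsf N},\qquad \mathsf N=\frac{\cos\phi\,\mathsf Z\pm\mu\sin\phi\,\mathsf Y}{\cos\theta},\qquad\mathsf N^2=I .$$
As $j$ is odd and $j\theta=\pi/2$, we get $T^j=\mp iI$ on the plane. So $T^j$ acts as $-iA_W$ when $PP'$ is zero. It produces $|1\rangle_bW\psi|\mathbf 0\rangle$, which proves exactness.

For safety, note that each power $T^l$ is a multiple of $I$ plus a multiple of $\mathsf N$ with coefficient of modulus at most one. Its off-diagonal entries have modulus at most $\mu\sin\phi/\cos\theta\le\phi$, because $\cos\theta\ge\mu$. For $0\le\phi'\le\phi$, the off-diagonal entries of $e^{-i\phi'\tilde A}T^l$ thus have modulus at most $2\phi$. Its first diagonal entry has modulus at least $1-4\phi^2$.

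Each small rotation has $\eta\le\phi^2$. During it, Lemma 1 multiplies the branch $c=0$ by a function of $\tilde A$ within $4\phi^2$ of $I$. The amplitude of $\xi|\mathbf 0\rangle$ therefore has modulus at least $1-8\phi^2$, and it depends only on the eigenvalue of $\xi$. Now (4) gives (2) with $|\alpha|^2+|\beta|^2\ge1-16\phi^2\ge1-\epsilon$.

Finally, $B\mathsf RB^\dagger=\prod_iB_i\mathsf R^{(i)}B_i^\dagger$, where $\mathsf R^{(i)}$ is $\mathsf R$ conditioned on $b=i$. This takes two calls and $O(m)$ other gates, all silent. The total is $2j+1$ calls and $O(jm/\phi)=O(m\sqrt J/\epsilon)$ other gates. Use this handover if $J\le1/\epsilon$, and the direct one otherwise. ∎

### C. Proof of Lemma 3

Let $\mathcal K$ have as its basis the polynomials
$$M=I+zM_1+\dots+z^{2h}M_{2h},\qquad M_i\in\mathbb F_q^{2\times2}.$$
They form a group under multiplication modulo $z^{2h+1}$. Put $N_x=(x,1)^{\mathsf T}(1,x)$, and let $w_x$ be left multiplication by $I+zN_x$. We have
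$$N_xN_{x'}=(x+x')\,(x,1)^{\mathsf T}(1,x').$$
In characteristic two this gives $N_x^2=0$ and $w_x^2=I$. Hence $u_g^1$ maps $(x,M)$ to $(x+g,\,w_{x+g}w_xM)$.

Take a reduced word of length between $1$ and $h$. If it has no letter from $G_1$, it shifts $x$ and has no fixed point. Otherwise it multiplies $M$ by $(I+zN_{x_i})\cdots(I+zN_{x_1})$, where $2\le i\le2h$ and consecutive indices differ. The coefficient of $z^i$ in this product is $N_{x_i}\cdots N_{x_1}\ne0$. Again there is no fixed point, so the trace is zero.

To implement $U_w$, make $2h$ copies of $x$ with a CNOT tree. Perform $M_i\leftarrow M_i+N_xM_{i-1}$, with $M_0=I$, first for all even $i$ in parallel and then for all odd $i$. The order does not affect the result, since $N_x^2=0$. Each update acts on $O(m)$ qubits. Then undo the tree. The depth is $2\log_2h+O_m(1)$, and the rest of model 1 adds $O_m(1)$. ∎

### D. Proof of Lemma 4

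Let $Q$ be the union of the two light cones. In this proof, $\omega$ is the state of the reference and $Q$ after the common circuit. Pull $F_f$ and $\sigma_g$ back from $O$ through the final circuit of the first model. They become operators on $Q$ with the same algebraic relations, and we keep their names. Primes refer to the second model. We must show that $\omega(H)\le13/(\kappa q)$, where
$$H=F_1'-F_1-\kappa(\hat v+\hat v').$$

Since $u$ is real, $H=\sum_yH_y\otimes u(y)$. The sum is over $y\in\Gamma$ of length at most one, and the coefficients act on $\mathbb C^{2^r}\otimes Q$. Let $H_\infty$ be the same expression with $u$ replaced by the left regular representation on $\ell^2(\Gamma)$.

**Step 1: the regular representation.** All operators in this step are taken in that representation. The cosets $G_fy$ are the vertices of a $q$-regular tree, in which the edge $y$ joins $G_0y$ to $G_1y$. Orient the edges towards a fixed end, so that each vertex has exactly one outgoing edge. Define
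$$\varphi_f(y)=\begin{cases}(q-1)/(q-2),&\text{if the edge $y$ leaves }G_fy,\\ -1/(q-2),&\text{otherwise.}\end{cases}$$
Then $\varphi_0+\varphi_1=1$ and $|\varphi_f|\le3/2$. On each coset $G_fy$, the function $\varphi_f$ has mean zero and mean square $(q-1)/(q-2)^2\le3/q$. Both bounds use $q\ge4$.

View these functions as multiplication operators on $\ell^2(\Gamma)$. The projector $p_f$ absorbs each unitary $\bar\sigma_g\otimes u_g^f\otimes\sigma_g$, and conjugation by this unitary translates a function by $g\in G_f$. A function placed between two copies of $p_f$ may therefore be replaced by its coset average. Thus
$$p_f\varphi_fp_f=0,\qquad\|\varphi_fp_f\|^2\le3/q .$$

For a unit vector $\xi$, split $F_f\xi=p_f\xi+\zeta_f$. Then
$$|\langle\xi,F_f\varphi_f\xi\rangle|\le2\sqrt{3/q}\,\|p_f\xi\|\,\|\zeta_f\|+\tfrac32\|\zeta_f\|^2 .$$
Put $v_\xi=\langle\xi,\hat v\xi\rangle=\sum_f\|\zeta_f\|^2$. The identity $F_1-\varphi_0=F_1\varphi_1-F_0\varphi_0$ and the Cauchy–Schwarz inequality give
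$$|\langle\xi,(F_1-\varphi_0)\xi\rangle|\le2\sqrt{3v_\xi/q}+\tfrac32v_\xi\le\kappa v_\xi+\frac6{\kappa q}.$$
The last step uses the arithmetic–geometric mean inequality and $\kappa\ge3$. The second model obeys the same bound with the *same* operator $\varphi_0$. Subtracting,
$$H_\infty\le\frac{12}{\kappa q}\,I. \tag{7}$$

**Step 2: transfer to the finite task.** Put $\kappa_1=1+2\kappa$. Both $H+\kappa_1$ and $H_\infty+\kappa_1$ are positive semidefinite. By Lemma 3, the normalized trace of $(H+\kappa_1)^h$ equals the normalized trace of its coefficient at the identity of $\Gamma$. That coefficient is a compression of $(H_\infty+\kappa_1)^h$. By (7), the trace is at most $(\kappa_1+12/(\kappa q))^h$.

The reference is maximally mixed. Averaging $\omega$ over conjugation by the at most $4^\nu$ Pauli strings on $Q$ therefore gives the maximally mixed state. One of these strings is the identity, so $\omega$ is at most $4^\nu$ times the normalized trace. By Jensen's inequality,
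$$\omega(H)+\kappa_1\le\omega\big((H+\kappa_1)^h\big)^{1/h}\le2^{2\nu/h}\Big(\kappa_1+\frac{12}{\kappa q}\Big). \tag{8}$$
The last bracket is at most $3\kappa$, and $2^{2\nu/h}\le1+2\nu/h$. Hence
$$\omega(H)\le\frac{12}{\kappa q}+\frac{6\kappa\nu}h\le\frac{13}{\kappa q}.\qquad∎$$

### E. Completing Proof of Theorem 1

Use Lemma 3 with $h=4^\tau$, and put $\kappa=\max\{3,52L/q\}\le13L$. If $K_m$ is large enough, then $\tau\ge d_{\rm c}$, model 1 has depth at most $5\tau$, and $2^\tau\ge12m\kappa^2q$.

Treat model 0 as exit 0, with $s_0=v_0=0$. For each $l\ge1$, exits $l-1$ and $l$ are adjacent through $\nu=2m2^\tau$ qubits. For $l=1$ the common circuit is empty. The hypothesis of Lemma 4 holds, and summing its conclusion gives
$$s_l\le2\kappa\sum_{i=1}^Lv_i+\frac14\qquad(l\le L). \tag{9}$$

If $\sum_iv_i\le1/(8\kappa)$, then every $s_l\le1/2$, and (5) gives $\sum_le_l\ge L\Delta/2$. Otherwise (5) and $q\ge J/4$ give
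$$\sum_le_l\ge\frac1{48\kappa}\ge\min\Big\{\frac1{144},\frac J{9984L}\Big\}.$$
In both cases (6) follows. ∎

### F. Completing Proof of Theorem 2

**Upper bound.** Run Algorithm 1 with optimal models $U_i$. Handover $i$ has depth at most $2N_\epsilon d_i+d_0\le3N_\epsilon d_i$, so it ends by layer $6N_\epsilon d_i$. From then on, (3) gives $R(t)\le R^*(d_i)+\epsilon$.

Given $d$, the least $d_i\ge d$ is at most $2d+d_0$. Thus (1) holds for all $k\ge12N_\epsilon$, with $t_0=6N_\epsilon d_0$.

Write $N_\epsilon\le K\min\{1/\epsilon,\sqrt{J/\epsilon}\}$, and choose $\epsilon=\min\{12K/k,\,144K^2J/k^2\}$. If $\epsilon<1$, then $12N_\epsilon\le k$. If $\epsilon\ge1$, the bound is trivial because risks lie in $[0,1]$.

**Lower bound.** Suppose that (1) is achievable with some $\epsilon$ and $t_0$. Apply Theorem 1 with
$$L=20k,\qquad\Delta=2\cdot10^{-4}\min\{1/L,\,J/L^2\},$$
and with $\tau$ also large enough that $\tau\ge kd_{\rm c}+t_0$. Cut the circuit promised by (1) into blocks of depth $\tau$.

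Every exit has $e_l\le\Delta+\epsilon$, and every exit with $l>5k$ has $e_l\le\epsilon$. By (6),
$$\frac{L\Delta}2\le\sum_le_l\le5k\Delta+L\epsilon=\frac{L\Delta}4+L\epsilon .$$
Hence $\epsilon\ge\Delta/4$, which has the claimed order. ∎

### G. Proof of Proposition 1

Below, $K$ denotes absolute constants that may change from line to line. Matrix norms are Schatten norms. We use two published results.

- **Margulis [19].** Fix a finite generating set of $SL_2(\mathbb Z)$. For every $N$, the $\ell^2$ distance of a function on $\mathbb Z_N^2$ from the constants is at most $K$ times the largest distance by which a generator or a unit translation moves it.
- **Ricard [21].** The map $\mathcal M(Z)=\operatorname{sgn}(Z)|Z|^{1/2}$ satisfies $\|\mathcal M(Z)-\mathcal M(Z')\|_2\le K\|Z-Z'\|_1^{1/2}$ for Hermitian matrices of trace norm at most one, in every dimension.

**The task.** Take $q=4$, $N=2^n$ and $\mathcal K=\mathbb C^N$. Let $w_0=I$. Let the other three unitaries $w_x$ be the clock $\mathsf C=\operatorname{diag}(e^{2\pi ij/N})$, the chirp $\operatorname{diag}(e^{\pi ij^2/N})$, and the Fourier transform on $\mathbb Z_N$.

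The Fourier transform has depth $O(n)$ on a chain [22]. So do the two diagonal unitaries, since they are products of one- and two-qubit phases and a swap network brings all pairs together in linear depth. Interleaving copies of $x$ with the data takes depth $O(n)$ and makes these circuits controlled at constant overhead. With $O$ placed beside the first four input qubits, the two models have the stated depths.

**Step 1: low-rank matrices are not almost invariant.** We claim that every Hermitian $Z$ on $\mathbb C^N$ of rank at most $N/2$ satisfies
$$\|Z\|_1\le K\max_x\|w_xZw_x^\dagger-Z\|_1. \tag{10}$$
By scaling, assume $\|Z\|_1=1$. Put $Y=\mathcal M(Z)$ and $\eta=\max_x\|w_xYw_x^\dagger-Y\|_2$. Let $\mathsf S$ be the cyclic shift, which is a Fourier conjugate of $\mathsf C$. Expand
$$Y=N^{-1/2}\sum_{a,b\in\mathbb Z_N}y_{ab}\,\mathsf S^a\mathsf C^b .$$
Then $\sum|y_{ab}|^2=1$, and the rank bound gives $|y_{00}|^2=|\operatorname{Tr}Y|^2/N\le1/2$.

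Let $\varphi$ be the function on $\mathbb Z_N^2$ whose coefficients in the orthonormal Fourier basis are $|y_{ab}|$. Conjugation by $\mathsf C$ or $\mathsf S$ multiplies the $y_{ab}$ by a character, so unit translations move $\varphi$ by at most $3\eta$. Up to phases, conjugation by the chirp and by the Fourier transform permutes the $y_{ab}$ by a unit shear and by a quarter turn. The transposes of these two matrices generate $SL_2(\mathbb Z)$ and move $\varphi$ by at most $\eta$.

Margulis' theorem gives $1/\sqrt2\le K\eta$. Ricard's inequality then gives (10).

**Step 2: bounded progress.** We show that models adjacent through $n-3$ qubits satisfy
$$s'-s\le K(\sqrt v+\sqrt{v'}). \tag{11}$$
Pull the observables back to $Q$ as in Appendix D. By concavity of the square root, it suffices to prove (11) for each pure state $\xi$ of the reference and $Q$.

Put $\rho_f=\operatorname{Tr}_Q(F_f|\xi\rangle\langle\xi|F_f)$, and define $\rho_f'$ likewise. Both pairs sum to the reference marginal of $\xi$. Hence
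$$Z=\rho_1'-\rho_1=\rho_0-\rho_0'$$
has rank at most $N/8$ and trace $s'-s$.

The unitary $\overline{a_g^f}\otimes\sigma_g$ fixes $p_f\xi$, so it moves $F_f\xi$ by at most $2\sqrt v$. Conjugation by $\overline{a_g^f}$ thus moves $\rho_f$ by at most $4\sqrt v$ in trace norm. Using the two expressions for $Z$, conjugation by any $\overline{a_g^f}$, for either $f$, moves $Z$ by at most $\delta=4(\sqrt v+\sqrt{v'})$.

Trace the two message qubits out of $\bar Z$, and let $Z_x$, $x\in G$, be the diagonal blocks of the result. Each has rank at most $N/2$. Comparing the blocks at $0$ after conjugation by $u_x^0$ and by $u_x^1$ gives
$$\|Z_x-Z_0\|_1\le\delta,\qquad\|w_xZ_xw_x^\dagger-Z_0\|_1\le\delta .$$
So each $w_x$ moves $Z_0$ by at most $2\delta$, and (10) gives $\|Z_0\|_1\le K\delta$. Therefore $s'-s=\sum_x\operatorname{Tr}Z_x\le K\delta$, which is (11).

**Step 3: summation.** Model 0 touches only $O$ and four input qubits. So (11) applies to all consecutive exits, including exits 0 and 1. By the Cauchy–Schwarz inequality,
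$$s_l\le2K\Big(L\sum_{i=1}^Lv_i\Big)^{1/2}\qquad(l\le L).$$
Either every $s_l\le1/2$, or $\sum_iv_i\ge1/(16K^2L)$. Inequality (5) completes the proof. ∎
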